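# On the Limits of Estimating Nonlinear Peer Effects from Sampled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exogenous and endogenous peer effects on a binary outcome when the data consist of a random sample of individuals, the ties among them and their reported degrees. No model of network formation is assumed. Let $n$ be the sample size and $q$ the sampling fraction times the minimum degree. When degrees grow, we show that uniformly consistent estimation is possible if and only if $q\ge n^{-o(1)}$, for every analytic link. Above this threshold, we obtain the logarithmic asymptotics of the minimax error for a class of links that contains the logit and the probit. For $q=(\log n)^\alpha$ with $\alpha<1$, the rate exponent is $\min\{1/2,\,2/(2+\rho(1-\alpha))\}$, where $\rho$ is the order of growth of the link in the complex plane. For the complementary log-log and Cauchy links the exponent is zero. With endogenous effects, attaining these rates is proved for degrees of at least $\sqrt n$. For the logit, an explicit correction is root-$n$ consistent at any fixed $q>0$.

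## 1 Introduction

Since Manski (1993), Brock and Durlauf (2001) and Bramoullé et al. (2009), most work on peer effects has taken the network as observed. Methods for incomplete networks usually rebuild the missing ties from a statistical model of the graph (Chandrasekhar and Lewis, 2016; Boucher and Houndetoungan, 2025; Sun and Zhang, 2026). Qi (2026) does so for binary choice games, with outcomes and covariates known for the whole population. Corrections that avoid such a model have been developed for equations that are linear in the peer terms (Davezies et al., 2009; Rose and Yu, 2021; Marray, 2024). In particular, Yauck (2022) uses reported degrees to rescale the estimate of an exogenous effect under random node sampling, assuming that covariates are independent of the graph. He asks whether analytical corrections exist for binomial and Poisson outcomes.

This paper answers that question and, for binary outcomes, determines how accurate any correction can be. Covariates may depend on the graph, endogenous effects are allowed, and nothing is observed about unsampled individuals. The argument rests on a correspondence in two directions. Every approximation of the link by a ratio of two slowly growing functions yields an estimator. Conversely, every estimator yields such an approximation.

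Several ideas are borrowed. Inverse probability weighting of sampled subgraphs goes back to Frank (1978), and its optimality for motif counts is studied by Klusowski and Wu (2018). Corrected scores, and the role of entire functions in them, come from Stefanski (1989) and Nakamura (1990). Huang and Wang (2001) reweight the logistic score so that it can be corrected, and Butucea and Taupin (2008) use general weights to obtain sufficient conditions for root-$n$ estimation under additive measurement error. Volpe (2026) treats realized peer choices as noisy measurements of expected ones. Our lower bounds use moment matching (Cai and Low, 2011) and the dual form of Le Cam's method (Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019).

Section 2 describes the population and the sample. Section 3 gives the model and the threshold for identification. Section 4 constructs the corrections and establishes their optimality, Section 5 treats the usual links, and Section 6 discusses what remains open. All proofs are in the Appendix.

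## 2 The population and the sample

### 2.1 The population graph

Let $G=(V,E)$ have $N$ vertices. We write $i\sim j$ for a tie and $d_j$ for the degree of $j$. Each vertex carries a fixed covariate $x_j\in[-1,1]$. For any vector $w$, the neighborhood mean is $\bar w_j=d_j^{-1}\sum_{i\sim j}w_i$.

**Assumption 1 (Population graph).** $G$ is simple, undirected and connected, all degrees are at least $d$, and
$$N^{-1}\sum_i\Big(\sum_{j\sim i}d_j^{-1}\Big)^2\le\Lambda .$$

The last condition limits the influence of hubs. It holds if all degrees lie in $[d,\sqrt\Lambda\,d]$.

### 2.2 Node sampling and the observed data

Each vertex is recruited with known probability $f$, independently of the others and of the outcomes. Let $V_R$ be the recruited set. We observe $\{x_j,y_j,d_j:j\in V_R\}$ and the subgraph induced by $V_R$. Put
$$n=fN,\qquad q=fd .$$
Thus $q$ is the expected number of recruited peers of an individual of degree $d$. When $q\to0$, almost all such individuals have none.

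## 3 The model and its identification

### 3.1 A binary choice model

The link $\psi:\mathbb R\to(0,1)$ is known and real analytic, with $\psi'>0$. The outcomes are independent Bernoulli variables whose means satisfy
$$\mu_j=\psi(z_j'\beta),\qquad z_j=(1,\ x_j,\ \bar x_j,\ \bar\mu_j)' . \tag{1}$$
This is the network game with incomplete information of Lee et al. (2014). The coefficients $\beta_2$ and $\beta_3$ are the exogenous and endogenous peer effects. If (1) has several solutions, any of them may generate the data.

We call (1) the *full model*. In the *exogenous model*, $\beta_3=0$ is known and the last coordinate of $z_j$ is dropped.

**Assumption 2 (Parameters and rank).** The vector $\beta$ lies in
$$\Theta=\{\theta:\ |\theta_0|\le b,\ |\theta_1|\le b,\ |\theta_2|+|\theta_3|\le b\},$$
and the smallest eigenvalue of $N^{-1}\sum_jz_jz_j'$ is at least $\kappa>0$.

The rank condition excludes the collinearity that Hayes and Levin (2024) find in fully observed networks. With growing degrees it requires some association between covariates and ties, such as homophily.

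### 3.2 Identification by the design

Let
$$\mathcal R=\inf_{\hat\beta}\ \sup\ \mathbb E|\hat\beta-\beta| ,$$
where the supremum runs over all graphs, covariates, parameters and equilibria satisfying Assumptions 1 and 2. We fix $b>0$, $\Lambda\ge36$ and $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $\psi$ and $b$. Asymptotic statements refer to sequences with
$$n\to\infty,\qquad d/\log N\to\infty . \tag{2}$$

The design identification of Yauck (2022) requires all completions of the observed graph to give the same outcome distribution. He shows that this fails even in the linear model. We ask instead whether $\mathcal R\to0$.

**Theorem 1.** *In either model and for every link, $\mathcal R\to0$ if and only if $nq^k\to\infty$ for every positive integer $k$.*

Since $q=nd/N$, the condition says that $n\ge(N/d)^{1-o(1)}$. The share of respondents with an observed peer may therefore vanish, but not as fast as a power of $n$.

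## 4 Analytical corrections and their optimality

For an analytic function $P$, let $P_m$ be its $m$th Taylor coefficient at zero and let $\|P\|_t=\max_{|z|\le t}|P(z)|$. For a set $S$, let $|P|_S=\sup_S|P|$. Put $J=[-3b,3b]$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Let $R_j$ be the set of recruited neighbors of $j$. For an entire function $H$, define
$$\widehat H_j(\theta)=\sum_{S\subseteq R_j}f^{-|S|}(1-f^{-1})^{|R_j\setminus S|}\;H\Big(\theta_0+\theta_1x_j+\frac1{d_j}\sum_{i\in S}(\theta_2x_i+\theta_3y_i)\Big).$$
For $H(z)=e^{tz}$ this equals
$$W_j(t)=e^{t(\theta_0+\theta_1x_j)}\prod_{i\in R_j}\Big(1+\frac{e^{t(\theta_2x_i+\theta_3y_i)/d_j}-1}{f}\Big). \tag{3}$$

Take entire functions $A$ and $B$, real on the real line, with $A\ge1$ on $J$. Let $\mathcal A$ and $\mathcal B$ be their primitives vanishing at zero. The *corrected estimator* $\hat\beta$ is any local maximizer over $\Theta$ of
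$$\widehat L(\theta)=n^{-1}\sum_{j\in V_R}\{y_j\widehat{\mathcal A}_j(\theta)-\widehat{\mathcal B}_j(\theta)\}.$$
It requires no computation of an equilibrium.

**Proposition 1.** *Fix $b'>b$. For all $N,d,f$ and all $0<q_0\le q$,*
$$\mathbb E|\hat\beta-\beta|\le C\,|A\psi-B|_J+\frac{C(1+q_0^{-1})}{\sqrt n}\sum_{m\ge1}(|A_{m-1}|+|B_{m-1}|)\Big(\frac{b'^2m}{e\,q_0}\Big)^{m/2}e^{C\sqrt{mq_0}}+\frac Cd\big(\|A\|_{3b'+1}+\|B\|_{3b'+1}\big).$$
*The last term is absent in the exogenous model. The constant $C$ depends only on $\psi,b,b',\Lambda,\kappa$.*

For the logit, the choice $A=e^{z/2}+e^{-z/2}$, $B=e^{z/2}$ gives $A\psi=B$. The estimator is then
$$\hat\beta=\arg\min_{\theta\in\Theta}\sum_{j\in V_R}W_j(\tfrac12-y_j).$$
If $q$ is bounded below, its error is $O(n^{-1/2})$ in the exogenous model and $O(n^{-1/2}+d^{-1})$ in the full model, for every $d\ge1$.

In the exogenous model, the proof needs only independent outcomes with bounded second moments and $\psi'>0$ on $J$. Taking $A=1$ and $B=\psi=\exp$ therefore gives a root-$n$ correction for Poisson regression as well.

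The next result is the converse of Proposition 1.

**Proposition 2.** *Suppose $q\le\log n$, and fix $\varepsilon\in(0,1]$. There are a constant $C$ and integers $D$, with $D/\log n\to\infty$, such that the following holds in either model for large $n$. Put*
$$\mathcal R^*=Ce^{Cq}\mathcal R,\qquad U=\{-1+2l/D:0\le l\le D\},$$
$$F(t)^2=\sum_{l=0}^D\frac{D^l(D-l)!}{D!}\,\frac{\{(1+\varepsilon)q(1+t)^2\}^l}{l!}.$$
*Then $\mathcal R^*\ge n^{-1/2}$, and there are real polynomials $A,B$ with*
$$|A|_U=1,\qquad|A\,\psi(b\,\cdot)-B|_U\le\mathcal R^*,\qquad\|A\|_t+\|B\|_t\le\sqrt n\,\mathcal R^*(1+t)F(t)\quad(t\ge0).$$

Since $D!/(D-l)!\ge(D/e)^l$, we always have
$$F(t)\le\exp\{3q(1+t)^2\}. \tag{4}$$

The two propositions reduce the statistical problem to one of rational approximation, which we solve for the following class.

**Definition 1 (Regular order).** An entire function $g$, real on the real line, has *regular order* $\rho>0$ if $|g(z)|\le Ce^{C|z|^\rho}$ and
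$$\log\big|\det(g_{i+j+1})_{0\le i,j<p}\big|\ge-(\rho^{-1}+o(1))\,p^2\log p$$
along an increasing sequence of integers $p$ whose successive ratios tend to one. A link has regular order $\rho$ if $\psi$ or the odds $\psi/(1-\psi)$ is such a function.

**Proposition 3.** *Let $\rho$ be a positive integer, and let $\lambda_0,\lambda_1$ be nonzero real numbers. A real primitive of $\lambda_0\exp(\lambda_1z^\rho)$ has regular order $\rho$.*

Hence the logit has regular order 1 and the probit has regular order 2. Our main theorem gives their minimax error from the threshold of Theorem 1 up to $q=(\log n)^{1-\varepsilon_0}$.

**Theorem 2.** *Let $\psi$ have regular order $\rho$. Suppose $n^{-o(1)}\le q\le(\log n)^{1-\varepsilon_0}$ for some $\varepsilon_0>0$. In the full model, suppose also that $d\ge\sqrt n$. Let $k>0$ solve*
$$k\log\big(k^{1+2/\rho}/q\big)=\log n .$$
*Then*
$$\log(1/\mathcal R)=(1+o(1))\,\min\Big\{\frac12\log n,\ \frac2\rho\,k\log k\Big\},$$
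*and a corrected estimator attains this rate. In particular, if $q=(\log n)^\alpha$ with $\alpha<1$, then*
$$\mathcal R=n^{-\min\{1/2,\ 2/(2+\rho(1-\alpha))\}+o(1)} .$$

For fixed $q$, we can also say when the rate is exactly $n^{-1/2}$. Let $\tau(\psi)$ be the infimum of the numbers $\tau>0$ for which there are entire functions $A\not\equiv0$ and $B$ with $A\psi=B$ on $\mathbb R$ and $|A(z)|+|B(z)|\le Ce^{\tau|z|^2}$. Set $\tau(\psi)=\infty$ if there are none.

**Theorem 3.** *Let $q$ be constant, and in the full model let $d\ge\sqrt n$. If $q>2b^2\tau(\psi)$, then $\mathcal R\asymp n^{-1/2}$. If $q<2b^2\tau(\psi)$, then $\sqrt n\,\mathcal R\to\infty$.*

## 5 Comparison of the usual links

**Theorem 4.** *(a) The logit has $\tau=0$ and the probit has $\tau=1/4$.*

*(b) Let $\psi(z)=1-\exp(-e^z)$ or $\psi(z)=\frac12+\frac1\pi\arctan z$. If $q\le(\log n)^{1-\varepsilon_0}$ for some $\varepsilon_0>0$, then $\mathcal R\ge n^{-o(1)}$ in either model.*

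The table collects the consequences of Theorems 2–4.

| Link | $\lim\log(1/\mathcal R)/\log n$ at $q=(\log n)^\alpha$, $\alpha<1$ | Root-$n$ rate at fixed $q$ |
|---|---|---|
| Logit | $\min\{1/2,\ 2/(3-\alpha)\}$ | for every $q>0$ |
| Probit | $\min\{1/2,\ 1/(2-\alpha)\}$ | yes if $q>b^2/2$, no if $q<b^2/2$ |
| $\psi'\propto e^{-z^\rho}$, $\rho=4,6,\dots$ | $\min\{1/2,\ 2/(2+\rho(1-\alpha))\}$ | never |
| Complementary log-log | $0$ | never |
| Cauchy | $0$ | never |

## 6 Discussion

With a fully observed network, all the links in the table allow root-$n$ estimation of exogenous effects. Under node sampling, the best rate ranges from $n^{-1/2}$ to slower than every power of $n$. The lower bounds use connected graphs with degrees between $d$ and $6d$, so they do not depend on hubs or isolated groups.

The theorems also hold for simple random samples of fixed size $n$. By subsampling, such a design lies between the independent designs with rates $(1\pm\varepsilon)n/N$, up to events of exponentially small probability.

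Three questions remain open. We do not know whether the term $d^{-1}$ in the full model is necessary. Our lower bounds for the vector $\beta$ come from $\beta_2$, and we prove no separate bound for $\beta_3$. Finally, we have not treated limit distributions or the boundary case of Theorem 3.

## Appendix

### Proof of Proposition 1

Define $L(\theta)=N^{-1}\sum_j\{\mu_j\mathcal A(z_j'\theta)-\mathcal B(z_j'\theta)\}$. For $\theta\in\Theta$ we have $z_j'\theta\in J$ and $|z_j|\le2$. Since $A\ge1$ on $J$,
$$(\beta-\theta)'\nabla L(\theta)\ge\kappa\,(\min_J\psi')\,|\beta-\theta|^2-2|\beta-\theta|\,|A\psi-B|_J .$$
A local maximizer over the convex set $\Theta$ satisfies $(\beta-\hat\beta)'\nabla\widehat L(\hat\beta)\le0$. Therefore
$$|\hat\beta-\beta|\le C|A\psi-B|_J+C\sup_\Theta|\nabla(\widehat L-L)| .$$

Let $\Omega$ be the complex neighborhood of $\Theta$ of radius $(b'-b)/2$ in each coordinate. The function $\widehat L-L$ is entire, so Cauchy's estimates bound the last supremum by $C\int_\Omega|\widehat L-L|$. It thus suffices to bound the bias and standard deviation of $\widehat L(\theta)$ at each $\theta\in\Omega$.

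*Bias.* Write $\xi_i=\theta_2x_i+\theta_3y_i$, so that $|\xi_i|\le b'$. Given the outcomes, (3) has mean $\exp\{t(\theta_0+\theta_1x_j+\bar\xi_j)\}$ and does not depend on whether $j$ is recruited. Comparing Taylor coefficients in $t$ shows that $\widehat H_j$ has conditional mean $H(z_j'\theta+\theta_3(\bar y_j-\bar\mu_j))$ for every entire $H$.

The variable $\bar y_j-\bar\mu_j$ is centered, independent of $y_j$, and has variance at most $1/d$. A second-order Taylor expansion bounds $|\mathbb E\widehat L-L|$ by the last term in the proposition. The bias is zero when $\theta_3=0$.

*Variance.* For $a\in\{0,1\}$, put $T(t)=n^{-1}\sum_{j\in V_R}y_j^aW_j(t)$, with $y_j^0=1$. Write
$$f^{-1}\mathbf 1\{i\in V_R\}=1+\sigma\chi_i,$$
where $\sigma^2\le1/f$ and the $\chi_i$ are independent with mean zero and variance one. Then
$$T(t)=\frac1N\sum_jy_j^ae^{t(\theta_0+\theta_1x_j)}(1+\sigma\chi_j)\prod_{i\sim j}\big\{e^{t\xi_i/d_j}+\sigma\chi_i(e^{t\xi_i/d_j}-1)\big\}.$$

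Let $v=b'|t|$. Put $v_{jj}=1$, $v_{ji}=v/d_j$ for $i\sim j$, and $v_{ji}=0$ otherwise. Since $|e^w-1|\le|w|e^{|w|}$, the coefficient of $\prod_{i\in S}\chi_i$ in the $j$th summand has modulus at most $e^{C|t|}\prod_{i\in S}\sigma v_{ji}$. These products of the $\chi_i$ are orthonormal, so
$$\operatorname{Var}(T(t)\mid y)\le\frac{e^{C|t|}}{N^2}\sum_{j,j'}(\Pi_{jj'}-1),\qquad\Pi_{jj'}=\prod_i\Big(1+\frac{v_{ji}v_{j'i}}f\Big).$$
We have $\Pi_{jj}\le2f^{-1}e^{v^2/q}$. For $j\ne j'$,
$$\Pi_{jj'}\le(1+v/q)^2e^{v^2/q},\qquad\Pi_{jj'}-1\le\Pi_{jj'}f^{-1}\sum_iv_{ji}v_{j'i}.$$
By Assumption 1, $\sum_i(\sum_jv_{ji})^2\le2N(1+\Lambda v^2)$.

Next, changing $y_i$ changes $\mathbb E(T(t)\mid y)$ by at most $CN^{-1}e^{C|t|}(1+\sum_{j\sim i}d_j^{-1})$. By the Efron–Stein inequality, this conditional mean has variance at most $Ce^{C|t|}/N$. Combining the bounds,
$$\operatorname{sd}T(t)\le Cn^{-1/2}(1+q_0^{-1})\exp\{C|t|+b'^2|t|^2/(2q_0)\}.$$

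Cauchy's formula on $|t|=\sqrt{mq_0}/b'$, together with Stirling's formula, gives
$$\operatorname{sd}T^{(m)}(0)\le Cn^{-1/2}(1+q_0^{-1})\sqrt m\,\{b'^2m/(eq_0)\}^{m/2}e^{C\sqrt{mq_0}} .$$
Finally, $\widehat L$ is the sum over $m\ge1$ of these derivatives, with weights $A_{m-1}/m$ for $a=1$ and $-B_{m-1}/m$ for $a=0$. Minkowski's inequality finishes the proof. ∎

### Proof of Proposition 2

We compare $\beta=(0,0,b,0)$ with $\beta=(0,0,b-\delta,0)$, where $0<\delta\le b/2$. Write $\psi_0(u)=\psi(bu)$ and $\psi_1(u)=\psi((b-\delta)u)$.

*Step 1: two random populations.* Put
$$h=\lceil d/(\log n)^2\rceil,\qquad D=\lceil d/h\rceil,\qquad L=\lfloor N/(6D)\rfloor,\qquad m=2DL .$$
Then $d\le hD=(1+o(1))d$ and $\log n\ll D\le(\log n)^2+1$. Also $m\sim N/3$ and $d/N=q/n\to0$. The population has three parts:

- $m$ *alters*, in $2D$ groups $V_{l,\pm}$ of size $L$, for $l=1,\dots,D$, with covariate $\pm1$;
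- $m$ *egos*, with covariate 0;
- $N-2m$ *fillers*, with covariate 0.

Arrange the alters in $m/2$ pairs of opposite signs, indexed cyclically. Tie filler number $i$ to both members of the pairs $i+1,\dots,i+d$. Alters and fillers then form a connected graph, and each alter has between $2d$ and $3d$ filler neighbors.

Under hypothesis $a\in\{0,1\}$, each ego independently draws $u\in U$ from
$$\pi_a=(1-2\epsilon)\,\delta_{\{1\}}+\epsilon\,\pi_*+\epsilon\,\nu_a .$$
Here $\delta_{\{1\}}$ is the point mass at 1, $\pi_*$ is the law of the mean of $D$ fair signs, and $\epsilon$ is a small constant. The probability measures $\nu_0,\nu_1$ have equal means and will be chosen in Step 4. The ego then draws $s\in\{\pm1\}^D$ uniformly among vectors with mean $u$. For each $l$, it is tied to a uniformly chosen set of $h$ alters in $V_{l,s_l}$.

Egos have $\bar x_j=u$. All other vertices have $\bar x_j=0$, so their outcomes have mean $\psi(0)$ under both hypotheses.

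*Step 2: the assumptions hold.* Put $w_j=\bar\mu_j-\psi(0)$ and $c_0=\psi(b/2)-\psi(0)$. The number of ego neighbors of an alter has mean at most $2hD$. The sum of $\mu_i-\psi(0)$ over these neighbors has mean at least $2hD\{(1-2\epsilon)c_0-2\epsilon\}$ for a positive alter, and at least $-4hD\epsilon$ for a negative one.

Take $\epsilon$ small in terms of $c_0$. By Bernstein's inequality and (2), the following hold outside an event whose probability is smaller than every power of $1/N$:

- all degrees lie in $[d,6d]$;
- positive alters have $w_j\ge c_0/4$, and negative alters have $w_j\ge-c_0/8$;
- at least $N/7$ egos have $u=1$.

Assumption 1 follows. The fillers, the egos with $u=1$, the positive alters and the negative alters each number at least $N/7$. The averages of $(1,x_j,\bar x_j,w_j)$ over these four sets are
$$(1,0,0,0),\quad(1,0,1,0),\quad(1,1,0,w_+),\quad(1,-1,0,w_-).$$
Their determinant has modulus $w_++w_-\ge c_0/8$. Jensen's inequality then gives Assumption 2 in both models, with some $\kappa_0(\psi,b)>0$.

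*Step 3: reduction to one ego.* Put $\phi=(1+\varepsilon)q/D$, which tends to zero. Condition on $V_R$. Let $p_{l,\pm}$ be the probability that a uniform $h$-subset of $V_{l,\pm}$ meets $V_R$. Then $p_{l,\pm}\le h|V_R\cap V_{l,\pm}|/L$. By Chebyshev's inequality, with probability tending to one, all $p_{l,\pm}$ are at most $\phi$ and at most $n$ egos are recruited. Fix such a sample.

Let $Q_a$ be the experiment that reveals the outcome of one ego and, independently with probability $\phi$, each of its signs $s_l$. The observed ties of a recruited ego can be simulated from $Q_a$ without knowing $a$. To do so, keep each revealed sign with probability $p_{l,s_l}/\phi$. For each sign kept, draw the recruited neighbors in $V_{l,s_l}$ conditionally on there being at least one.

Unrecruited egos affect the data only through the reported degrees of alters. Let $M_{l,\pm}$ count the unrecruited egos with $s_l=\pm1$, and let $Z_{l,\pm}$ count those among them who choose a recruited alter in $V_{l,\pm}$. Given $M$, the $Z_{l,\pm}$ are independent $\mathrm{Bin}(M_{l,\pm},p_{l,\pm})$ variables. The contributions to the degrees can be simulated from $Z$ without knowing $a$.

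We now bound the information in $Z$. For integers $M<M'$ and $p\le\phi\le1/2$, the ratio of successive binomial probabilities gives, with $X\sim\mathrm{Bin}(M,p)$,
$$\mathrm{KL}\{\mathrm{Bin}(M,p),\mathrm{Bin}(M',p)\}=\sum_{i=M+1}^{M'}\mathbb E\log\frac{i-X}{i(1-p)}\le\frac{2\phi(M'-M)^2}{M'}\le8\phi(\sqrt{M'}-\sqrt M)^2 .$$
Because $\pi_0$ and $\pi_1$ have equal means, each $M_{l,\pm}$ has the same binomial law under both hypotheses. A binomial variable satisfies $\mathbb E(\sqrt M-\sqrt{\mathbb EM})^2\le1$, so two copies satisfy $\mathbb E(\sqrt{M'}-\sqrt M)^2\le4$.

The Hellinger affinity is symmetric, multiplicative over products, jointly concave, and at least $e^{-\mathrm{KL}/2}$. By Jensen's inequality, the affinity between the two laws of $Z$ is therefore at least $e^{-32D\phi}\ge e^{-64q}$.

Suppose that $\chi^2(Q_1,Q_0)\le C/n$. Recruited and unrecruited egos are independent, so the two laws of the data have affinity at least $ce^{-64q}$. Their total variation distance is then at most $1-ce^{-128q}$. The exceptional event of Step 2 is negligible in comparison, since $q\le\log N$. Le Cam's two-point bound yields
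$$\mathcal R\ge ce^{-128q}\delta . \tag{5}$$

*Step 4: choosing $\nu_0$, $\nu_1$ and $\delta$.* Let $K_l(u)=\mathbb E(s_1\cdots s_l\mid u)$. Multiplying $s_1\cdots s_l$ by $\sum_is_i=Du$ gives
$$DuK_l=lK_{l-1}+(D-l)K_{l+1}. \tag{6}$$
Thus $K_l$ is a polynomial of degree $l$, a Krawtchouk polynomial.

Given the revealed set $T$, the probability of $(s_T,y)$ under $Q_a$ is
$$2^{-|T|}\sum_{S\subseteq T}\Big(\prod_{l\in S}s_l\Big)\int K_{|S|}\,\psi_a^y(1-\psi_a)^{1-y}\,d\pi_a .$$
The component $\pi_*$ makes this at least $c2^{-|T|}$. With $\gamma_l=\binom Dl\phi^l$, Parseval's identity gives $\chi^2(Q_1,Q_0)\le C\Delta^2$, where
$$\Delta^2=\sum_{l=0}^D\gamma_l\Big[\{\pi_1(K_l\psi_1)-\pi_0(K_l\psi_0)\}^2+\{\pi_1(K_l)-\pi_0(K_l)\}^2\Big].$$

For $A=\sum a_lK_l$ and $B=\sum b_lK_l$, set $\|(A,B)\|_*^2=\sum(a_l^2+b_l^2)/\gamma_l$. Then $\Delta$ is the maximum, over $\|(A,B)\|_*\le1$, of
$$\pi_1(A\psi_1-B)-\pi_0(A\psi_0-B)=\epsilon(\nu_1-\nu_0)(A\psi_0-B)+\pi_1\{A(\psi_1-\psi_0)\}. \tag{7}$$
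Let $e(A,B)$ be the distance in $|\cdot|_U$ from $A\psi_0-B$ to the affine functions, and define
$$\omega=\inf_{|A|_U=1}\big\{e(A,B)+n^{-1/2}\|(A,B)\|_*\big\}\in(0,2].$$

Fix $(A,B)$ in the unit ball. By duality for best uniform approximation, some pair $\nu_0,\nu_1$ with equal means makes the first term on the right of (7) equal to $-2\epsilon\,e(A,B)$. The second term is at most $C\delta|A|_U$. By homogeneity, $\omega|A|_U\le e(A,B)+n^{-1/2}$. With $\delta=c\omega$ and $c$ small, (7) is therefore at most $n^{-1/2}$.

Expression (7) is affine in $(\nu_0,\nu_1)$ and linear in $(A,B)$, and both range over compact convex sets. By the minimax theorem, a single pair $\nu_0,\nu_1$ achieves $\Delta\le n^{-1/2}$. Now (5) gives $\omega\le Ce^{Cq}\mathcal R$.

*Step 5: growth.* Choose $A,B$ with $|A|_U=1$, and an affine function $\ell$, such that
$$|A\psi_0-B-\ell|_U\le2\omega,\qquad\|(A,B)\|_*\le2\sqrt n\,\omega .$$
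By (6), the monic polynomials $\tilde K_l=D!\,K_l/\{(D-l)!\,D^l\}$ satisfy
$$\tilde K_{l+1}=z\tilde K_l-l(D-l+1)D^{-2}\tilde K_{l-1}.$$
Induction gives $|\tilde K_l(z)|\le(1+|z|)^l$, and hence $\sum_l\gamma_l|K_l(z)|^2\le F(|z|)^2$. By the Cauchy–Schwarz inequality, $\|A\|_t$ and $\|B\|_t$ are at most $2\sqrt n\,\omega F(t)$.

At $t=1$, this and (4) give $\sqrt n\,\omega\ge e^{-12q}/2$. Consequently $|\ell(\pm1)|\le Ce^{Cq}\sqrt n\,\omega$. Replacing $B$ by $B+\ell$ proves all the assertions. ∎

### Two lemmas

**Lemma 1.** *Let $P\ne0$ be a polynomial of degree at most $K$, where $K\ge1$.*

*(a) If $0<t\le1$ and $tD\ge6K$, then $\sum_m|P_m|t^m\le11^K|P|_{U\cap[-t,t]}$.*

*(b) For $z_0\in\mathbb C$ and $X\ge0$, there is a circle with center $z_0$ and radius in $[X+\frac12,X+1]$ on which*
$$|P|\ge\{C(1+X+|z_0|)\}^{-K}\|P\|_1,$$
*and whose distance from the zeros of $P$ is at least $1/(16K)$.*

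*Proof.* (a) After rescaling $[-t,t]$ to $[-1,1]$, the grid contains $K+1$ equally spaced points with spacing at least $1/K$. The coefficients of the $i$th Lagrange polynomial have absolute sum at most $(2K)^K/\{i!(K-i)!\}$. Summing over $i$ gives at most $(4e)^K$.

(b) Put $Y=1+X+|z_0|$. For each zero $\zeta$ and each $z$ on the circle of radius $t\in[X+\frac12,X+1]$,
$$\frac{|z-\zeta|}{1+|\zeta|}\ge\frac{\min\{1,\,|t-|\zeta-z_0||\}}{2+Y}.$$
For $t$ uniform on that interval, $\sum_\zeta\log^+(1/|t-|\zeta-z_0||)$ has mean at most $4K$. It is thus at most $8K$ with probability at least $1/2$. The distance requirement fails with probability at most $1/4$. Take a radius satisfying both conditions, and note that $\|P\|_1$ is at most the modulus of the leading coefficient times $\prod_\zeta(1+|\zeta|)$. ∎

**Lemma 2.** *Let $g$ have regular order $\rho$. Put $r=K^{1/\rho}$ and let $K\to\infty$.*

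*(a) There are real polynomials $A,B$ of degree at most $K$ with*
$$A\ge1\text{ on }J,\qquad|Ag-B|_J\le K^{o(K)}r^{-2K},\qquad\|A\|_r+\|B\|_r\le K^{o(K)} .$$

*(b) For each $\eta>0$, uniformly over real polynomials $A$ of degree at most $K$,*
$$\max_{K<l\le(2+\eta)K}r^l|(Ag)_l|\ge K^{-o(K)}\|A\|_1 .$$

*Proof.* Fix a small $\varepsilon>0$. Take $p\asymp K$ in the sequence of Definition 1, and let $m=\lceil\varepsilon p\rceil$. Replacing $r$ by $p^{1/\rho}$ changes the assertions only by factors $e^{O(K)}$, so we make this replacement.

Put $\tilde g(w)=g(rw)$ and $H=(\tilde g_{i+j+1})_{0\le i,j<p}$. Then $\|\tilde g\|_1$ and the operator norm of $H$ are at most $e^{O(p)}$. Rescaling multiplies the determinant by $r^{p^2}$, so $|\det H|\ge p^{-o(p^2)}$. The $m$th smallest singular value of $H$ is therefore at least $p^{-o(p)}$.

For $\deg Q<p$, the matrix $H$ maps the reversed coefficient vector of $Q$ to the coefficients of orders $p,\dots,2p-1$ of $Q\tilde g$. Writing $|Q|$ for the Euclidean norm of the coefficients, we obtain:

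> $(*)$ Every $m$-dimensional space of real polynomials of degree less than $p$ contains some $Q\neq0$ for which those coefficients of $Q\tilde g$ have norm at least $p^{-o(p)}|Q|$.

*Part (b).* Choose $p\sim K/(1-\varepsilon)$ with $p\ge K+m$. Put $\tilde A(w)=A(rw)$, and apply $(*)$ to the space $\{P\tilde A:\deg P<m\}$. The coefficients in $(*)$ are combinations, with the coefficients of $P$ as weights, of the numbers $(\tilde A\tilde g)_l$ with $K<l<2p$. Gelfond's inequality states that $|P||\tilde A|\le e^{O(p)}|P\tilde A|$. Hence one of these numbers has modulus at least $p^{-o(p)}|\tilde A|$. Since $|\tilde A|\ge\|A\|_1/(K+1)$, this proves (b) when $\varepsilon$ is small enough.

*Part (a).* Choose $p\sim K/(1+\varepsilon)$ with $p+m\le K$. Consider $\tilde A=P+w^mQ$ with $\deg P<m$ and $\deg Q<p$. Require the coefficients of orders $p+m,\dots,2p+m-1$ of $\tilde A\tilde g$ to vanish. The solutions form a space of dimension at least $m$.

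Either some nonzero solution has $Q=0$, or the components $Q$ span at least $m$ dimensions and $(*)$ applies. In the latter case, $P\tilde g$ must cancel coefficients of norm at least $p^{-o(p)}|Q|$. In both cases there is a solution with $|\tilde A|=1$ and $|P|\ge p^{-o(p)}$.

Put $A(z)=\tilde A(z/r)$, and let $B$ be the Taylor polynomial of $Ag$ of degree $p+m-1$. Then
$$\|A\|_r+\|B\|_r\le e^{O(p)},\qquad\|A\|_1\ge p^{-o(p)}r^{-m},$$
and $Ag-B$ vanishes to order $2p+m$ at zero. By Lemma 1(b) with $z_0=0$ and $X=3b$, and by the Schwarz lemma, there is a circle $\Gamma$ around $J$ on which
$$|A|\ge p^{-o(p)}r^{-m},\qquad|g-B/A|\le p^{o(p)}r^{-2p}.$$

It remains to remove the zeros of $A$ inside $\Gamma$. Write $A=A^{\rm in}A^{\rm out}$, where $A^{\rm in}$ is monic and carries exactly those zeros. There are real polynomials $B^{\rm out}$ and $S$ with
$$\frac BA=\frac{B^{\rm out}}{A^{\rm out}}+\frac S{A^{\rm in}},\qquad\deg S<\deg A^{\rm in},\quad\deg B^{\rm out}\le K .$$
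The Cauchy integral of $g-B/A$ over $\Gamma$ equals $g-B^{\rm out}/A^{\rm out}$ inside $\Gamma$, and $S/A^{\rm in}$ outside. So the former is at most $p^{o(p)}r^{-2p}$ in modulus on $J$, and the latter is at most 1 on $|z|=r$.

On $|z|=r$ we have $|A^{\rm in}|\ge1$. Hence $\|A^{\rm out}\|_r+\|B^{\rm out}\|_r\le e^{O(p)}$. By the minimum modulus principle, $|A^{\rm out}|\ge p^{-o(p)}r^{-m}$ on $J$.

Divide both polynomials by $\pm\min_J|A^{\rm out}|$. This gives (a) up to factors $K^{O(\varepsilon K)}$. Now let $\varepsilon\to0$ slowly. ∎

### Proof of Theorem 1

Suppose $nq^k\to\infty$ for every $k$. Apply Proposition 1 with $q_0=\min(q,1)$, $A=1$, and a fixed polynomial $B$ within $\varepsilon$ of $\psi$ on $J$. This gives $\limsup\mathcal R\le C\varepsilon$, and $\varepsilon$ is arbitrary.

Conversely, suppose that along a subsequence $nq^k$ is bounded and $\mathcal R\to0$. Then $q\to0$. Apply Proposition 2 and (4) at $t=q^{-1/2}$. Cauchy's estimates give
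$$|A_l|+|B_l|\le C\mathcal R^*t^{k+1-l}.$$
Deleting the terms of degree above $k$ therefore changes $A$ and $B$ by $o(1)$ on $[-1,1]$. By Lemma 1(a), the truncated polynomials have bounded coefficients. A further subsequence converges to polynomials with $A\not\equiv0$ and $A\psi(b\,\cdot)=B$ on $[-1,1]$.

Thus $\psi$ is rational. But a rational function bounded on $\mathbb R$ has equal limits at $\pm\infty$, which contradicts $\psi'>0$. ∎

### Proof of Proposition 3

Multiplying the function or its argument by a nonzero complex constant changes the determinant by a factor $e^{O(p^2)}$. We may thus assume $g'=\exp(z^\rho)$. Then
$$g_l=\frac1{l\,((l-1)/\rho)!}\quad\text{if }l\equiv1\pmod\rho,$$
and $g_l=0$ for the other $l\ge1$.

Let $p\equiv1\pmod\rho$ be prime. Successive primes in this class have ratio tending to one, by the prime number theorem for arithmetic progressions. For $1\le l<2p$, the denominator of $pg_l$ is prime to $p$. Modulo $p$, this number is zero for $l<p$ and nonzero for $l=p$. The matrix $(pg_{i+j+1})$ is therefore anti-triangular modulo $p$, with nonzero antidiagonal. So the determinant is nonzero.

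We now clear denominators, as in Siegel's method for $E$-functions. Let $M=\operatorname{lcm}(1,\dots,2p)=e^{O(p)}$, $a_i=\lceil(p+i)/\rho\rceil$ and $b_j=\lfloor(p-j)/\rho\rfloor$. Since $(i+j)/\rho+b_j\le a_i$, each number $Ma_i!\,g_{i+j+1}/b_j!$ is an integer. Hence
$$|\det(g_{i+j+1})|\ge M^{-p}\prod_jb_j!\Big/\prod_ia_i! .$$
Finally, $\log t!=t\log p+O(p)$ for $0\le t\le2p$, and $\sum_ia_i-\sum_jb_j=p^2/\rho+O(p)$. The required bound follows. ∎

### Proof of Theorem 2

The lower bound on $q$ implies $k\to\infty$. Also $q\le k$ eventually, since otherwise $\log n\le(2/\rho)q\log q$. It follows that $k\log k=O(\log n)$, and so $k=o(D)$. Put
$$r=k^{1/\rho},\qquad s=(k/q)^{1/2}\ge1,\qquad\text{so that}\quad\sqrt n=(rs)^k .$$
It suffices to prove that $\mathcal R=k^{o(k)}\max\{n^{-1/2},r^{-2k}\}$.

*Upper bound.* Take $A,B$ from Lemma 2(a) with $K=\lfloor k\rfloor-3$. If $g$ is the odds, use the pair $(A+B,B)$ instead. This pair satisfies $(A+B)\psi-B=(Ag-B)/(1+g)$, and $A+B\ge1$ on $J$ for large $k$.

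Apply Proposition 1 with $q_0=q$. The first term is at most $k^{o(k)}r^{-2k}$. The last term, when present, is at most $k^{o(k)}n^{-1/2}$. Since $|A_m|+|B_m|\le k^{o(k)}r^{-m}$ and $1+q^{-1}\le2s^2$, the middle term is at most
$$k^{o(k)}n^{-1/2}s^3\max(1,s/r)^K\le k^{o(k)}n^{-1/2}\max(1,s/r)^k=k^{o(k)}\max\{n^{-1/2},r^{-2k}\}.$$

*Lower bound.* In Proposition 2, $\mathcal R^*=e^{O(k)}\mathcal R$ and $\mathcal R^*\ge n^{-1/2}$. It remains to exclude that
$$\mathcal R^*\le r^{-(2+\eta)k}$$
along a subsequence, for some $\eta\in(0,1)$. This inequality would force $s\ge r^{1+\eta}\ge2r$.

Take $A,B$ from Proposition 2. Let $g$ be the function in Definition 1 evaluated at $bz$, which again has regular order $\rho$. If $g$ is the odds, replace $A$ by $A-B$. In both cases $|A|_U\asymp1$, $|B|_U=O(1)$, and $E=Ag-B$ satisfies $|E|_U\le C\mathcal R^*$. By (4),
$$\|A\|_s+\|B\|_s\le e^{O(k)}(s/r)^{k+1}r^{-\eta k}.$$
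With $K=\lceil k\rceil+1$, Cauchy's estimates give
$$\sum_{l>K}(|A_l|+|B_l|)r^l\le e^{O(k)}r^{-\eta k}. \tag{8}$$

Let $A^K$ be the truncation of $A$ at degree $K$. By (8), $\|A^K\|_1\ge c$. By (8) and Lemma 1(a), the coefficients of $A$ and $B$ up to order $K$ are at most $e^{O(k)}$. Since $\|g\|_r\le e^{O(k)}$, we get $\|E\|_r\le e^{O(k)}r^k$, and hence
$$\sum_{l>4K}|E_l|\le e^{O(k)}r^{-3k}.$$
Lemma 1(a), applied to the truncation of $E$ at degree $4K$, now gives $|E_l|\le e^{O(k)}r^{-(2+\eta)k}$ for $l\le4K$.

Write $A^Kg=E+B-(A-A^K)g$. The last bound and (8) imply
$$r^l|(A^Kg)_l|\le e^{O(k)}r^{-\eta k/2}\qquad\text{for }K<l\le(2+\eta/2)K .$$
This contradicts Lemma 2(b).

For $q=(\log n)^\alpha$, the defining equation gives $k\log k\sim\log n/(1+2/\rho-\alpha)$. This yields the stated exponent. ∎

### Proof of Theorem 3

Suppose $q>2b^2\tau(\psi)$. Choose $\tau>\tau(\psi)$ and $b'>b$ with $2b'^2\tau<q$, and take a corresponding pair $A,B$. By taking real or imaginary parts of the Taylor coefficients, we may assume that the pair is real on $\mathbb R$.

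The finitely many zeros of $A$ in $J$ are zeros of $B$ of at least the same multiplicity. Divide them out and rescale so that $A\ge1$ on $J$. The growth bound is preserved, so $|A_m|+|B_m|\le C(2e\tau/m)^{m/2}$ for $m\ge1$. The series in Proposition 1 converges, and thus $\mathcal R\le Cn^{-1/2}$. Proposition 2 gives the matching lower bound.

Conversely, suppose $\sqrt n\,\mathcal R$ is bounded along a subsequence. By (4) and Montel's theorem, the polynomials of Proposition 2 converge along a further subsequence to entire functions $A,B$. These satisfy $A\not\equiv0$ and $A\psi(b\,\cdot)=B$ on $[-1,1]$, and hence on $\mathbb R$. By dominated convergence,
$$F(t)\to\exp\{(1+\varepsilon)q(1+t)^2/2\}.$$
Therefore $2b^2\tau(\psi)\le(1+\varepsilon)q$ for every $\varepsilon\in(0,1]$. ∎

### Proof of Theorem 4

*Part (a).* The pair given after Proposition 1 shows that $\tau=0$ for the logit.

For the normal distribution function $\Phi$, integration along a segment gives
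$$|\Phi(z)|\le(1+|z|)\max\{1,e^{-\operatorname{Re}(z^2)/2}\}.$$
The choice $A=e^{z^2/4}$, $B=A\Phi$ shows that $\tau(\Phi)\le1/4$.

Suppose some pair has $\tau<1/4$. For real $t$ with $|t|\ge1$, we have $|\Phi(\mathrm it)|\ge ce^{(|t|-1)^2/2}$. Hence $|A(\mathrm it)|\le Ce^{(\tau-1/2)t^2+|t|}$. Write
$$A(z)A(\mathrm iz)A(-z)A(-\mathrm iz)=H(z^2).$$
Then $H$ is entire of exponential type, and $|H(w)|\le Ce^{(4\tau-1)|w|+2\sqrt{|w|}}$ on $\mathbb R$. Its Fourier transform is analytic, and by the Paley–Wiener theorem it has compact support. So $H\equiv0$ and $A\equiv0$, a contradiction.

*Part (b).* Since $e^{Cq}=n^{o(1)}$, it suffices to exclude $\mathcal R^*\le n^{-c}$ along a subsequence. At $t=(\log n)^{\varepsilon_0/2}$, Proposition 2 and (4) give $\|A\|_t+\|B\|_t\le n^{C}$. We may therefore truncate both polynomials at a degree $K=O(\log n/\log\log n)$, changing them by at most $1/n$ on the unit disc.

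By Lemma 1(a), $A$ and $B$ are then at most $n^{o(1)}$ on every fixed disc. Hence $E=A\psi(b\,\cdot)-B$ is at most $n^{o(1)}$ on a small disc $|z|\le100t_0$ on which the link is analytic. Truncate $E$ at degree $K'=\lfloor c_1\log n\rfloor$ and apply Lemma 1(a) at scale $t_0$. For $c_1$ small, this gives
$$\|E\|_{t_0}\le C\,11^{K'}\big(n^{-c}+n^{o(1)}100^{-K'}\big)\le n^{-c'} .$$

Rescale the variable so that $b=1$. This changes the norms of polynomials of degree $O(K)$ on fixed discs only by factors $n^{o(1)}$. Both $E$ and $E'$ are $O(n^{-c'})$ near zero. Evaluating at the grid point where $|A|$ is close to one shows that $\|A\|_1$ and $\|A(A-B)\|_1$ are at least $n^{-o(1)}$.

*The Cauchy link.* The function
$$P=(1+z^2)(AE'-A'E)=A^2/\pi-(1+z^2)(AB'-A'B)$$
is a polynomial of degree $O(K)$. It is at most $n^{-c'+o(1)}$ near zero, and hence on every fixed disc. By Lemma 1(b), $|A|\ge n^{-o(1)}$ on some circle with center $\mathrm i$ and radius in $[1/2,1]$. Integrate the identity
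$$\frac P{(1+z^2)A^2}=\frac1{\pi(1+z^2)}-\Big(\frac BA\Big)'$$
around this circle. The left side gives $o(1)$ and the right side gives 1, a contradiction.

*The complementary log-log link.* Put $Q=A-B$, so that $E=Q-A\exp(-e^z)$. Then
$$H=(A'-e^zA)E-AE'=A'Q-AQ'-e^zAQ .$$
The first expression shows that $|H|\le n^{-c'+o(1)}$ near zero. The second shows that $\|H\|_{\log n}\le n^C$. With $X=(\log\log n)^2$, Hadamard's three-circle theorem gives $\|H\|_{X+1}\le n^{-c'+o(1)}$.

By Lemma 1(b) applied to $AQ$, there is a real $z\in[X+\frac12,X+1]$ at which
$$|AQ|\ge n^{-o(1)}(CX)^{-2K}=n^{-o(1)},\qquad|A'/A-Q'/Q|\le CK^2 .$$
At this point $|H|\ge|AQ|(e^X-CK^2)\ge n^{-o(1)}$, a contradiction. ∎
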